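# Connectedness and the fixed-point property for edge-preserving mappings in spaces ordered by round cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a nonempty, bounded, closed, and convex subset of a Hilbert space, or of a uniformly convex Banach space. Let $G$ be the graph on $C$ given by the order of a *round* cone, that is, a solid cone with a bounded, uniformly convex, and uniformly smooth base. The Lorentz cone is the main example. We prove that every edge-preserving self-mapping of $C$ has a fixed point if and only if $G$ is weakly connected. The mapping need not be continuous, compact, or $G$-nonexpansive, and no point comparable with its image is assumed. In the same setting, every continuous edge-preserving self-mapping has a fixed point if and only if $C$ is compact or contains two points whose difference is interior to the cone. Browder's theorem in Hilbert space follows by taking $C$ to be a cylinder. The connectedness criterion fails for the positive cone of $L^2$, which is not round.

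**Mathematics Subject Classification:** Primary 47H10; 47H07; secondary 47H09; 06A06

**Keywords:** Edge-preserving mapping; $G$-nonexpansive mapping; Directed graph; Lorentz cone; Fixed-point property

## 1 Introduction

Let $X$ be a real uniformly convex Banach space, for instance a Hilbert space, and let $C\subset X$ be nonempty, bounded, closed, and convex. Let $G$ be a directed graph with vertex set $C$ whose edge set $E(G)$ contains all loops. A mapping $T:C\to C$ is *edge preserving* if $(Tx,Ty)\in E(G)$ whenever $(x,y)\in E(G)$. It is *$G$-nonexpansive* if, in addition, it lengthens no edge. The graph is *weakly connected* if any two vertices are joined by a finite path when directions are ignored. For the complete graph, every $G$-nonexpansive mapping has a fixed point by the theorem of Browder [1] and Göhde [2].

In 2008, Jachymski [3] extended the contraction principle to graphs and related the behavior of orbits to weak connectedness. In 2015, Tiammee *et al.* [4] obtained versions of Browder's theorem and Halpern's iteration for $G$-nonexpansive mappings. Kangtunyakarn [5] introduced the associated variational inequality. In 2024, Khuangsatung, Singta, and Kangtunyakarn [6] gave a regularization method that treats both problems on a convex transitive graph.

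The theorem of [6] assumes that a solution exists and that some point is joined to its image. It also assumes that $G$ is symmetric and has Property $G$: every weakly convergent sequence has a subsequence whose terms are joined to the limit. These conditions make $E(G)$ an equivalence relation with relatively open classes, so they force $G$ to be complete. We therefore consider the basic nonsymmetric convex transitive graphs,

$$E(G)=\{(x,y)\in C\times C:\ y-x\in K\},\tag{1}$$

where $K$ is a closed pointed convex cone. For these graphs, edge preserving means order preserving.

In 2016, Bin Dehaish and Khamsi [7] proved the Browder–Göhde theorem for ordered spaces, assuming that some $x_0$ is comparable with $Tx_0$. In 2018, Espínola and Wiśnicki [8] showed that this assumption makes nonexpansiveness superfluous, because the theorem of Abian and Brown [9] applies. Thus the existence of $x_0$ is equivalent to the existence of a fixed point. The remaining question is when the graph itself forces such a point to exist.

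The earlier answers known to us use lattice operations or finiteness. Tarski's theorem [10] concerns complete lattices. The order-center theorems of Carl and Heikkilä [11] require suprema or infima with a distinguished point. Baclawski and Björner [12] treat finite ordered sets with acyclic order complex. The Lorentz order in dimension at least three is not a lattice order. Nor does continuity alone help in infinite dimensions, by Kakutani's example [13].

In this paper, motivated by [3, 6, 8], we answer the question for the graph (1) of a round cone (Definition 2.1). The contributions are the following.

- If $K$ is round, every edge-preserving $T:C\to C$ has a fixed point if and only if $G$ is weakly connected (Corollary 3.2).
- If $K$ is round and $C-C$ meets the interior of $K$, an edge-preserving mapping has a fixed point as soon as it is continuous at the isolated vertices of $G$ (Theorem 3.1). This leads to an exact criterion for continuous mappings (Corollary 3.3).
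- Browder's theorem is recovered from a statement that mentions only the order. Examples show that neither the hypothesis on the cone nor the hypothesis at isolated vertices can simply be omitted.

These are existence results, and no algorithm is claimed.

Several tools are borrowed. We use the ordering principle of Brézis and Browder [14], ultrapowers as in metric fixed-point theory [15], and record times of an orbit as in Karlsson [16]. Step 4 of the main proof plays the role of Edelstein's asymptotic center [17]. The alternative in Theorem 3.1 is analogous to the one for holomorphic mappings of the Hilbert ball [18].

Section 2 contains the geometric lemmas. The main results are proved in Sect. 3, and Sect. 4 gives examples.

## 2 Preliminaries

Throughout, $X\neq\{0\}$ and $C$ are as in Sect. 1, and $B(x,r)$ denotes a closed ball.

**Definition 2.1** A closed convex cone $K\subset X$ is *round* if the following conditions hold.

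- **(R0)** $\operatorname{int}K\ne\emptyset$, and some $\tau\in X^*$ satisfies $\|u\|\le\tau(u)$ on $K$. Put $\Sigma=\{u\in K:\tau(u)=1\}$.
- **(R1)** (Uniform convexity.) For each $\eta>0$ there is $\delta>0$ such that $B(u+v,\delta)\subset K$ whenever $u,v\in\Sigma$ and $\|u-v\|\ge\eta$.
- **(R2)** (Uniform smoothness.) For each $e\in\operatorname{int}K$ and $M>0$ there is $c>0$ such that, whenever $u\in\Sigma$ and $\|z\|\le M$, at least one of $u+c(e+z)$ and $u+c(e-z)$ lies in $K$.

Examples are given in Example 4.1. From now on, $K$ is round and $G$ is given by (1). We use the following notation.

- $x\le y$ means $y-x\in K$, and $x<y$ means that also $x\neq y$. We write $x\ll y$ if $y-x\in\operatorname{int}K$, and call such a pair *strict*. A *chain* is a totally ordered set.
- $[x,y]$ and $[x,y)$ denote line segments, never order intervals.
- ${\uparrow}x=\{y\in C:y\ge x\}$ and ${\downarrow}x=\{y\in C:y\le x\}$.
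- $C_+=\{x\in C:x\ll y\text{ for some }y\in C\}$, and $C_-$ is defined with $\gg$.
- $d(x,y)\in\{0,1,\dots,\infty\}$ is the path distance in $G$, with directions ignored. A vertex is *isolated* if it is comparable with no other vertex.

Since $-K$ is also round, every statement below has a dual, obtained by reversing the order.

**Lemma 2.2**

(i) *If $u,v\in K$ and $u+v\notin\operatorname{int}K$, then $u$ and $v$ lie on a common ray. In particular, if $x\le z\le y$ and $y-x\notin\operatorname{int}K$, then $z\in[x,y]$.*

(ii) *Let $u\in K\setminus\{0\}$, and let $f\in X^*$ be nonnegative on $K$ with $f(u)=0$. If $f(z)>0$, then $u+tz\in\operatorname{int}K$ for all small $t>0$.*

*Proof* (i) Otherwise $u=\alpha u'$ and $v=\beta v'$, with $\alpha,\beta>0$ and distinct $u',v'\in\Sigma$. Then $u+v\ge\min\{\alpha,\beta\}(u'+v')\gg0$ by (R1).

(ii) We may assume $u\in\Sigma$. Choose $e\in\operatorname{int}K$ with $3f(e)<f(z)$, and apply (R2) to $z-2e$. The vector $u+c(3e-z)$ is not in $K$, because $f$ is negative there. Hence $u+c(z-e)\in K$, so $u+cz\in\operatorname{int}K$. Convexity gives the assertion for $0<t\le c$. ∎

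**Lemma 2.3**

(i) *Every monotone sequence in $C$ converges in norm.*

(ii) ([14]) *Every nonempty $A\subset C$ contains an increasing sequence whose limit $b$ satisfies $b<y$ for no $y\in A$.*

(iii) *If $x\in C\setminus C_+$, then ${\uparrow}x$ is a chain. A nonempty closed convex chain in $C$ has a least and a greatest element.*

(iv) ([8, 9]) *An edge-preserving $T:C\to C$ has a fixed point if some $x$ is comparable with $Tx$.*

*Proof* Part (i) follows from $\|y-x\|\le\tau(y)-\tau(x)$ for $x\le y$. For (ii), choose $x_{n+1}\in A\cap{\uparrow}x_n$ so that $\tau(x_{n+1})$ is within $1/n$ of the supremum of $\tau$ on that set. The first assertion of (iii) follows from Lemma 2.2(i). The second holds because $\tau$ attains its bounds on weakly compact sets. For (iv), suppose $x\le Tx$ and apply (ii) to $A=\{y:y\le Ty\}$. Then $b\le Tb$ and $Tb\in A$, so $Tb=b$. ∎

**Definition 2.4** An *upward zigzag* of length $m\ge0$ is a sequence
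$$w_0\le w_1\ge w_2\le\cdots$$
of $m+1$ points of $C$, with repetitions allowed. For $L\subset C$, let $Z_m^+(L)$ be the set of endpoints $w_m$ of upward zigzags with $w_0\in L$. For $m\ge1$, let $O_m^+(L)$ be the set of endpoints of those whose last step is strict. Downward zigzags and the sets $Z_m^-(L)$ and $O_m^-(L)$ are defined dually.

Convex combinations of upward zigzags of the same length are upward zigzags. Thus, for convex $L$,

$$(1-t)Z_m^+(L)+tO_m^+(L)\subset O_m^+(L),\qquad 0<t\le1.\tag{2}$$

The set $O_m^+(L)$ is relatively open in $C$. The sets $Z_m^+(L)$ increase with $m$, and $Z_m^+(x)=Z_m^+({\uparrow}x)$ for $m\ge1$. Moreover, $d(x,y)\le n$ implies $y\in Z_{2n}^+(x)$.

**Lemma 2.5**

(i) *If $L_1\supset L_2\supset\cdots$ are closed convex subsets of $C$, then each $Z_m^+(L_n)$ is closed and convex, and $\bigcap_nZ_m^+(L_n)=Z_m^+(\bigcap_nL_n)$.*

(ii) *If $x\in C_+$ and $y\in O_m^+(x)$, then $y\in O_m^+(x')$ for all $x'\in C$ near $x$.*

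*Proof* (i) The upward zigzags starting in $L_n$ form a weakly compact convex subset of $C^{m+1}$. Those with a prescribed endpoint form a decreasing sequence of weakly compact sets.

(ii) Choose $v\in C$ with $v\gg x$, and a zigzag from $x$ to $y$ whose last step is strict. For $i<m$, replace $w_i$ by $(1-t)w_i+tx$ if $i$ is even, and by $(1-t)w_i+tv$ if $i$ is odd. For small $t>0$ all steps are strict, so the starting point $x$ can be moved. ∎

Suppose next that $T:C\to C$ satisfies only

$$x\ll y\ \Longrightarrow\ Tx\le Ty.\tag{3}$$

Put
$$P_+(T)=\{x\in C_+:\ Ty\ge x\text{ for all }y\in C\text{ with }y\gg x\},$$
and define $P_-(T)$ dually.

Call a closed convex set $L\subset C$ *almost invariant* if it contains a strict pair and $T$ maps a dense subset of $L$ into $L$. A *trap* is the intersection of a decreasing sequence of almost invariant sets. Traps are nonempty by weak compactness. If $x\in P_+(T)$, then ${\uparrow}x$ is almost invariant.

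**Lemma 2.6** *Let $T$ satisfy (3), and let $L$ be a trap.*

(i) *$T(O_m^+(L))\subset Z_m^+(L)$ for every $m\geq 1$.*

(ii) *Suppose that $L$ is a chain and that $j\ge1$ is the first index for which $Z_j^+(L)$ is not a chain. Then there is $a\in P_\pm(T)$ such that*
$$Z_m^+(L)=Z^\pm_{m-j+1}(a)\qquad\text{for all }m\ge j.$$
*The sign is $+$ for odd $j$ and $-$ for even $j$.*

*Proof* (i) Write $L=\bigcap_n L_n$ as in the definition, and fix $n$ and $u\ll v$ in $L_n$. Take a zigzag from $L$ to $y$ whose last step is strict. For $i<m$, replace $w_i$ by $(1-t)w_i+tu$ if $i$ is even, and by $(1-t)w_i+tv$ if $i$ is odd. For small $t>0$ all steps are strict, and $w_0\in L_n$. Move $w_0$ slightly within $L_n$ so that $Tw_0\in L_n$. By (3), $Ty\in Z_m^+(L_n)$. Now apply Lemma 2.5(i).

(ii) Let $j$ be odd; the other case is dual. If $a$ is the least element of $Z_{j-1}^+(L)$, then $Z_j^+(L)={\uparrow}a$, which gives the formula. Since ${\uparrow}a$ is not a chain, $a\in C_+$. If $y\gg a$, then $y\in O_j^+(L)$, so $Ty\ge a$ by (i). ∎

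For the rest of this section, assume that $C$ contains a strict pair $o\ll o'$. Choose $\delta>0$ with $B(o'-o,\delta)\subset K$, and put

$$\Delta=\operatorname{diam}C,\qquad \kappa=\delta/\Delta\in(0,1],\qquad \ell(x)=d(x,o).$$

The next lemma shows that edges far from $o$ in the graph are exponentially short.

**Lemma 2.7** *There are $M>0$ and $\rho\in(0,1)$ with the following property. If $w,w'\in C$ are distinct and comparable, then $\ell(w)<\infty$, and for every $b\in C$ with $\ell(b)<\infty$,*

$$\|w-w'\|\le M\rho^{\ell(w)-\ell(b)}\max\{\|w-b\|,\|w'-b\|\}.\tag{4}$$

*Proof* For $z\in C$ and $0<\theta\le1$, put $h_\theta z=(1-\theta)z+\theta o$ and $h'_\theta z=(1-\theta)z+\theta o'$. Then $h_\theta z\le h'_\theta z$. If $\theta\le\sigma\le\min\{1,(1+\kappa)\theta\}$, then
$$h'_\theta z-h_\sigma z=\theta(o'-o)+(\sigma-\theta)(z-o)\in K,$$
so $d(h_\theta z,h_\sigma z)\le2$.

If $\theta\ge\|z-b\|/\delta$, then $h_\theta z\le h'_\theta b\ge h_\theta b$. Also $\ell(h_\theta b)\le\ell(b)$, since $h_\theta$ preserves edges and fixes $o$. Together with $h_1z=o$, these facts give, for integers $n\geq0$,

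$$\ell(h_\theta z)\le\ell(b)+2n+2\qquad\text{whenever }(1+\kappa)^n\theta\ge\|z-b\|/\delta.\tag{5}$$

Write $\{w,w'\}=\{v,v'\}$ with $v<v'$, and put $a=v'-v$ and $s=\tau(a)$. Apply (R2) with
$$u=a/s,\qquad e=(o'-o)/2,\qquad z=(o+o')/2-v.$$
Since $\|z\|\le\Delta$, we obtain $c>0$, independent of the edge, such that
$$a+cs(o'-v)\in K\quad\text{or}\quad a+cs(v-o)\in K.$$
Put $\theta=cs/(1+cs)$. In the first case, $v\le h'_\theta v'\ge h_\theta v'$. In the second case, $a+cs(v'-o)\in K$ as well, and so $v'\ge h_\theta v$. Thus $w$ is within three steps of $h_\theta v$ or of $h_\theta v'$. Moreover, $\theta\ge c_1\|a\|$, where $c_1=c/(1+c\|\tau\|\Delta)$.

Let $r$ be the maximum in (4), and let $n\ge0$ be least with $(1+\kappa)^nc_1\|a\|\ge r/\delta$. By (5), $\ell(w)\le\ell(b)+2n+5$; the choice $b=o$ shows that $\ell(w)<\infty$. The minimality of $n$ and the bound $\|a\|\le2r$ give
$$\|a\|\le\max\Big\{2,\frac{1+\kappa}{c_1\delta}\Big\}(1+\kappa)^{-n}r.$$
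This proves (4) with $\rho=(1+\kappa)^{-1/2}$. ∎

In particular, $C_0=\{x\in C:\ell(x)<\infty\}$ is exactly the set of nonisolated vertices. Since $h_\theta z\ll h_\theta'z$, every nonempty relatively open subset of $C$ contains a strict pair. Hence $C_0$ is dense in $C$.

**Lemma 2.8** *Let $x_k\in C_0$ satisfy $\ell(x_k)\to\infty$ and $d(x_l,x_k)\le\ell(x_k)$ for $l\le k$. Then $\{x_k\}$ converges in norm to an isolated vertex.*

*Proof* Join $x_l$ to $x_k$ by a path $w_0,\dots,w_n$ with $n\le\ell(x_k)$. Then $\ell(w_i)\ge\max\{\ell(x_l)-i,\,i\}$, so
$$\sum_i\rho^{\ell(w_i)}\le\varepsilon_l:=\frac{2\rho^{\ell(x_l)/2}}{1-\rho}.$$
By (4) with $b=o$, we have $\|x_l-x_k\|\le M\Delta\varepsilon_l$. Thus $x_k\to p$ for some $p\in C$.

Suppose that $\ell(p)<\infty$. Fix $l$ with $x_l\ne p$ and $M\rho^{-\ell(p)}\varepsilon_l\le1/2$. For the path above, put $r=\max_i\|w_i-p\|$. By (4) with $b=p$, the norms of its steps sum to at most $r/2$. Hence
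$$\|x_k-p\|\ge r/2\ge\|x_l-p\|/2$$
for all $k\ge l$, a contradiction. ∎

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "For most $k$" means for all $k$ in some member of $\mathcal U$. Let $\hat X$ be the ultrapower of $X$, with elements $[x_k]$. We use the following standard facts [15]. The space $\hat X$ is uniformly convex and contains $X$ as the constant sequences. For any sets $A_k\subset X$, the set $\{[x_k]:x_k\in A_k\}$ is closed.

Let $\hat C$, $\hat K$, and $\hat\tau$ be the ultrapowers of $C$, $K$, and $\tau$.

**Lemma 2.9** *A vector $[u_k]$ is interior to $\hat K$ if and only if there is $r>0$ such that $B(u_k,r)\subset K$ for most $k$.*

*Proof* Sufficiency is clear. Suppose that $B([u_k],2r)\subset\hat K$, but $B(u_k,r)\not\subset K$ for most $k$. For these $k$, separation gives a norm-one functional $f_k$, nonnegative on $K$, with $f_k(u_k)<r$. Choose unit vectors $z_k$ with $f_k(z_k)=1$. Then $\operatorname{dist}(u_k-2rz_k,K)\ge r$, so $[u_k-2rz_k]\notin\hat K$, a contradiction. ∎

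It follows that $\hat K$ satisfies (R0) and (R1), and that its relations $\le$ and $\ll$ extend those of $X$. Lemmas 2.2(i), 2.3, 2.5, and 2.6 did not use (R2), so they apply to $\hat C$. We write $\hat Z_m^\pm$ and $\hat O_m^\pm$ for the zigzag sets in $\hat C$.

**Lemma 2.10** *Let $a\in\hat C_+$ and $m\ge1$. If $\hat Z_m^+(a)\cap C$ is not a chain, then $\hat O_m^+(a)\cap C\ne\emptyset$.*

*Proof* Suppose that $\hat O_m^+(a)\cap C=\emptyset$. Let $\mathcal Z$ be the convex set of upward zigzags of length $m$ in $\hat C$ that start at $a$ and end in $C$.

No member of $\mathcal Z$ has a strict step. Indeed, suppose that step $i$ is strict. For $j\ge i$, replace $w_j$ by $(1-t)w_j+to$ if $j$ is even, and by $(1-t)w_j+to'$ if $j$ is odd. For small $t>0$, this gives a member of $\mathcal Z$ whose last step is strict.

Fix $v\in\hat C$ with $v\gg a$. No upward zigzag of length $m-2$ leads from $a$ to $C$, since we could prefix it with $a\ll v\gg a$.

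Take $w,w'\in\mathcal Z$ with incomparable endpoints, and let $i$ be the first index with $w_i\ne w_i'$. Step $i$ of $(w+w')/2$ is not strict. By Lemma 2.2(i), the points $w_{i-1},w_i,w_i'$ lie on a line $\Lambda$ with direction in $\hat K$. This line is a chain, so $i<m$.

Suppose that $i$ is odd, and relabel so that $w_i<w'_i$. Let $w''$ be either $w$ or $(w+w')/2$. Replacing $w_i''$ by $w_i'$ gives a member of $\mathcal Z$. Therefore
$$(w_i'-w_i'')+(w_i''-w_{i+1}'')\notin\operatorname{int}\hat K,$$
and so $w''_{i+1}\in\Lambda$. Thus both $w_{i+1}$ and $w'_{i+1}$ lie on $\Lambda$. It follows that $i\le m-2$ and that $w_{i+1}$ is comparable with $w_{i-1}$. There are three cases.

- If $w_{i-1}\le w_{i+1}$, deleting $w_i$ and $w_{i+1}$ gives a zigzag of length $m-2$.
- If $w_{i+1}\le w_{i-1}$ and $i\ge2$, deleting $w_{i-1}$ and $w_i$ does the same.
- If $i=1$ and $w_2\le a$, replacing $w_1$ by $v$ gives a member of $\mathcal Z$ with a strict step.

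Each case is impossible. For even $i$, the argument is the same with the inequalities reversed, and the third case does not arise. ∎

## 3 Main results

In this section, we show that an edge-preserving mapping can lose its fixed point only at an isolated vertex. The two characterizations are then deduced.

**Theorem 3.1** *Let $X$ be a uniformly convex Banach space ordered by a round cone. Let $C\subset X$ be a bounded, closed, and convex set containing a strict pair, and let $G$ be given by (1). If $T:C\to C$ is edge preserving, then at least one of the following holds:*

(a) *$T$ has a fixed point;*

(b) *there are an isolated vertex $p$ of $G$ and points $y_n\in C$ such that $y_n\to p$ in norm and $Ty_n\to p$ weakly.*

*In particular, $T$ has a fixed point if it is continuous at every isolated vertex.*

*Proof* Assume that (a) and (b) both fail. By Lemma 2.3(iv),

$$\text{no }x\in C\text{ is comparable with }Tx.\tag{6}$$

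Hence $C$ has no least element, so it is not a chain. Neither is its dense subset $C_0$.

For each $x\in\hat C$, choose a representative $(x_k)$ in $C$, constant when $x\in C$, and put $\hat Tx=[Tx_k]$. By Lemma 2.9, for arbitrary representatives in $C$,

$$[x_k]\ll[y_k]\ \Longrightarrow\ [Tx_k]\le[Ty_k].\tag{7}$$

So $\hat T$ extends $T$ and satisfies (3). Moreover, for any representative in $C$,

$$x=[x_k]\in\hat C_+\ \text{ and }\ [Tx_k]\ge x\quad\Longrightarrow\quad x\in P_+(\hat T).\tag{8}$$

Steps 1–4 use the ultrapower to find a point of $P_+(T)\cup P_-(T)$. Steps 5 and 6 follow a path from that point and reach a contradiction.

**Step 1.** *There are points $x_k\in C$ with $\sup_k\ell(x_k)<\infty$ and edge-preserving mappings $S_k:C\to C$ such that $S_kx_k\ge x_k$ and $S_k\to T$ uniformly.*

Note that $d(Tx,Ty)\le d(x,y)$. If $To$ were isolated, then $T$ would equal $To$ on the dense set $C_0$, and (b) would hold. Thus the orbit of $o$ lies in $C_0$.

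Suppose that $\ell(T^no)$ is unbounded. Choose $n_1<n_2<\cdots$ such that $\ell(T^{n_k}o)>\ell(T^io)$ for $i<n_k$, and put $z_k=T^{n_k}o$. For $l\le k$,
$$d(z_l,z_k)\le\ell(T^{n_k-n_l}o)\le\ell(z_k).$$
By Lemma 2.8, $\{z_k\}$ converges to an isolated vertex. Since $d(z_k,Tz_k)\le\ell(To)$, inequality (4) gives $\|Tz_k-z_k\|\to0$. This yields (b). Hence $N=\sup_n\ell(T^no)$ is finite.

The set
$$W=\bigcup_j\bigcap_{n\ge j}Z^+_{2N+2}(T^no)$$
is convex, contains $o$ and $o'$, and satisfies $T(W)\subset W$. Also $\ell\le3N+2$ on $W$. Put $\theta_k=(1-\kappa/2)^k$ and
$$Q_k=(1-\theta_k)T+\theta_ko,\qquad S_k=(1-\theta_k)T+\theta_ko'.$$
These mappings preserve edges and map $W$ into itself.

We construct $x_k\in W$ with $\|Q_kx_k-x_k\|\le\delta\theta_k$. This inequality implies $S_kx_k\ge x_k$. Take $x_0=o$. Given $x_k$, its iterates under $S_k$ increase and hence converge. One of them, say $z\in W$, satisfies $\|S_kz-z\|\le\delta\theta_k/2$. Then
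$$z-Q_{k+1}z=\theta_k(o'-o)+(z-S_kz)+(\theta_k-\theta_{k+1})(o-Tz)\in K,$$
because each of the last two terms has norm at most $\delta\theta_k/2$. The iterates of $z$ under $Q_{k+1}$ therefore decrease and converge. A sufficiently late iterate serves as $x_{k+1}$.

**Step 2.** *For one choice of sign, there are $a\in P_\pm(\hat T)$ and $m\ge1$ with $\hat O_m^\pm(a)\cap C\ne\emptyset$.*

For $j\ge0$, put
$$L_j=\{[w_k]:w_k\in Z_j^+(x_k)\}.$$
These closed convex sets increase with $j$. Their union contains $C_0$, since $\ell(x_k)$ is bounded. As $L_0$ is a singleton, there is a first $j\ge1$ for which $L_j$ is not a chain. Suppose that $j$ is odd; the even case is dual.

Let $a=[a_k]$, with $a_k\in Z_{j-1}^+(x_k)$, be the least element of $L_{j-1}$. Every point of $L_j$ is above $a$, so $a\in\hat C_+$ by Lemma 2.3(iii).

If $j=1$, then $[Ta_k]=[S_kx_k]\ge a$. If $j\ge2$, then $S_k$ maps $Z_{j-1}^+(x_k)$ into itself, because $S_kx_k\ge x_k$. Hence $[Ta_k]=[S_ka_k]\in L_{j-1}$, and again $[Ta_k]\ge a$. By (8), $a\in P_+(\hat T)$.

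Finally, $o\in L_{j+i-1}\subset\hat Z_i^+(a)$ for large $i$. Taking $i$ even and appending the step $o\ll o'$ proves the assertion.

**Step 3.** *If $x\in P_+(\hat T)$, then there are points $z\in P_+(\hat T)$ with $z>x$ arbitrarily close to $x$.*

Write $x=[\xi_k]$ and choose $v=[v_k]\gg x$, with $\xi_k,v_k\in C$. Let $r>0$ be any number so small that $B(v_k-\xi_k,2r)\subset K$ for most $k$. For $0<t<1$, define an edge-preserving self-mapping of $C$ by
$$R_k^tz=(1-t)T\big((1-t)z+tv_k\big)+tv_k.$$
By (7) and the definition of $P_+(\hat T)$,
$$\big[T((1-t)\xi_k+tv_k)\big]\ge\hat T\big(x+\tfrac t2(v-x)\big)\ge x.$$
Thus $[R_k^t\xi_k]\gg x$, so $R^t_k\xi_k\ge\xi_k$ for most $k$.

For most $k$, there is therefore a largest $j\in\{2,\dots,k\}$ such that $R_k^{1/j}\xi_k\ge\xi_k$. Put $t_k=1/j$ and $R_k=R_k^{t_k}$. Then $\lim_{\mathcal U}t_k=0$.

The set
$$A_k=\{z\in C:\ z\ge\xi_k,\ R_kz\ge z,\ \tau(z-\xi_k)\le r\}$$
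contains $\xi_k$ and is closed under increasing limits. By Lemma 2.3(ii), it has a maximal element $z_k$. Since $\|z_k-\xi_k\|\le r$, we have $B(v_k-z_k,r)\subset K$. Put $y_k=(1-t_k)z_k+t_kv_k$.

If $R_kz_k=z_k$, then
$$(1-t_k)(z_k-Ty_k)=t_k(v_k-z_k)\in K.$$
This gives $Ty_k\le z_k\le y_k$, contrary to (6). Hence $R_kz_k>z_k$. Every $z'\in[z_k,R_kz_k]$ satisfies $R_kz'\ge R_kz_k\ge z'$, so maximality forces $\tau(z_k-\xi_k)=r$.

Let $z=[z_k]=[y_k]$. Then $x<z\ll v$, $\|z-x\|\le r$, and $[Ty_k]=[R_kz_k]\ge z$. By (8), $z\in P_+(\hat T)$.

**Step 4.** *The set $P_+(T)\cup P_-(T)$ is nonempty.*

Take the least $m$ for which the assertion of Step 2 holds, over both signs and all points $a$. After reversing the order if necessary, the set
$$A=\{x\in P_+(\hat T):\ \hat O_m^+(x)\cap C\ne\emptyset\}$$
is nonempty. By Lemma 2.3(ii), it contains an increasing sequence $b_n\to b$ such that no element of $A$ is greater than $b$. Put
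$$F_n=\hat Z_m^+(b_n)\cap C,\qquad F=\bigcap_nF_n=\hat Z_m^+(b)\cap C.$$

The nonempty set $\hat O_m^+(b_n)\cap C$ is relatively open in $C$, so it contains a strict pair. It is dense in $F_n$ by (2). Lemma 2.6(i), applied in $\hat C$ to ${\uparrow}b_n$, shows that $T$ maps it into $F_n$. Thus $F$ is a trap for $T$.

We claim that $F$ is a chain. Suppose not.

*Case $b\in\hat C_+$.* If $y\gg b$, then $\hat Ty\ge b_n$ for every $n$. Hence $b\in P_+(\hat T)$, and Lemma 2.10 gives $b\in A$. Step 3 and Lemma 2.5(ii) then give an element of $A$ greater than $b$, a contradiction.

*Case $b\notin\hat C_+$.* In $\hat C$, the set ${\uparrow}b=\bigcap_n{\uparrow}b_n$ is both a trap and a chain. The first index $j$ for which $\hat Z_j^+({\uparrow}b)$ is not a chain satisfies $2\le j\le m$. By Lemma 2.6(ii),
$$F=\hat Z^\pm_{m-j+1}(a)\cap C$$
for some $a\in P_\pm(\hat T)$. Lemma 2.10 or its dual gives $\hat O^\pm_{m-j+1}(a)\cap C\ne\emptyset$. This contradicts the minimality of $m$ and proves the claim.

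Suppose that $F$ contains an isolated vertex $p$. Then $F=\{p\}$. Choose $y_n\in F_n$ with $\|y_n-p\|<1/n$ and $Ty_n\in F_n$. Every weak cluster point of $\{Ty_n\}$ lies in $F$, so (b) holds, contrary to assumption.

Thus $F\subset C_0$, and the increasing sets $Z_j^+(F)$ cover $C_0$. They cannot all be chains. Lemma 2.6(ii), now applied in $C$, completes this step.

**Step 5.** *For every $x\in P_+(T)$, there is a maximal element $z>x$ of $C$ such that*

$$z-x\notin\operatorname{int}K,\qquad [x,z)\subset P_+(T),\qquad T\big([x,z)\big)\subset{\downarrow}z,\qquad z\in P_-(T).\tag{9}$$

For $y\in C_+$, choose $v\in C$ with $v\gg y$, and put
$$T_+y=\lim_{t\downarrow0}T\big(y+t(v-y)\big).$$
This monotone limit exists in norm. It satisfies $Ty\le T_+y\le Tw$ for every $w\gg y$ in $C$. Hence it does not depend on $v$, and $T_+$ is order preserving. Moreover, $y\in P_+(T)$ exactly when $T_+y\ge y$.

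For $y\in P_+(T)$, put $u(y)=T_+y-y\in K$. This vector is nonzero, since otherwise $Ty\le y$. It is not interior to $K$, since otherwise $w=y+u(y)/2$ would satisfy $Tw\ge T_+y\ge w$. We also have

$$y'\in[y,T_+y)\ \Longrightarrow\ y'\in P_+(T)\text{ and }u(y')\text{ is a positive multiple of }u(y).\tag{10}$$

Indeed, $y'\in C_+$ by convexity, and $T_+y'\ge T_+y\ge y'$. Lemma 2.2(i) then applies to
$$u(y')=(T_+y'-T_+y)+(T_+y-y').$$

Let $\Lambda=x+\mathbb Ru(x)$. Let $z=x+su(x)$, with $s$ as large as possible subject to the following condition: every $y\in[x,z)$ belongs to $P_+(T)$ and has $u(y)$ parallel to $u(x)$. Then $s\ge1$ by (10), and $z\in C$.

If $w\in C\setminus\Lambda$ and $w\ge z$, then Lemma 2.2(i) gives $w\gg y$ for every $y\in[x,z)$. Therefore

$$w\in{\uparrow}z\setminus\Lambda\ \Longrightarrow\ Tw\ge z.\tag{11}$$

Suppose that $z\in C_+$. Then $T_+z\ge y$ for all $y\in[x,z)$, so $z\in P_+(T)$. By (10) and the choice of $s$, the vector $u(z)$ is not parallel to $u(x)$. Put $w=z+u(z)/2$. By (11), $z\le Tw\le T_+w$. By (10), $T_+w-z$ is a multiple of $u(z)$. Lemma 2.2(i) now places $Tw$ on the line through $z$ and $w$, contrary to (6).

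Thus $z\notin C_+$, and ${\uparrow}z$ is a chain with a greatest element $z'$. Suppose that $z'\ne z$. If $z'\in\Lambda$, then $z\in[x,z')\subset C_+$, which is false. If $z'\notin\Lambda$, then (11) gives $Tz'\in{\uparrow}z$, so $Tz'\le z'$, contrary to (6). Hence $z$ is maximal in $C$. It follows that

$$Ty\le T_+y\in[x,z]\qquad\text{for all }y\in[x,z).\tag{12}$$

The set ${\downarrow}z$ contains the incomparable points $x$ and $Tx$, so $z\in C_-$. If $w\ll z$, then $w\ll y$ for some $y\in[x,z)$, and so $Tw\le z$. This proves (9).

**Step 6.** *Conclusion.*

By Step 4 and alternate use of Step 5 and its dual, we obtain a sequence
$$p_0<p_1>p_2<p_3>\cdots.$$
Here $(p_j,p_{j+1})$ satisfies (9) and (12) for even $j$, and their duals for odd $j$. Put $u_j=(-1)^j(p_{j+1}-p_j)$, a nonzero boundary vector of $K$. Choose any nonzero $f_j\in X^*$ that is nonnegative on $K$ and vanishes at $u_j$. Define
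$$g_j(c)=(-1)^jf_j(c-p_j)=(-1)^jf_j(c-p_{j+1}),\qquad c\in C.$$
Each $g_j$ takes a positive value, since $p_j\in C_+$ for even $j$ and $p_j\in C_-$ for odd $j$. We claim that

$$g_j(c)>0\ \Longrightarrow\ g_{j+1}(c)\ge0.\tag{13}$$

Let $j$ be even; the odd case is dual. Put $q=p_{j+1}$ and $y=(p_{j+1}+p_{j+2})/2$. If (13) fails at $c$, then $f_j(c-q)>0$ and $f_{j+1}(c-q)>0$. Let $x\in[p_j,q)$. By Lemma 2.2(ii), the point $w=q+t(c-q)$ satisfies $w\gg x$ and $w\gg y$ for small $t>0$. Hence $Tw\in{\uparrow}x\cap{\uparrow}Ty$.

These nonempty weakly compact sets decrease as $x$ moves toward $q$. Any common point is above $q$, and so equals $q$ by maximality. Thus $Ty\le q$. The dual of (9) gives $Ty\ge p_{j+2}$. By Lemma 2.2(i), $Ty\in[p_{j+2},q]$, so $Ty$ is comparable with $y$. This contradicts (6) and proves (13).

Let $H_j=\{c\in C:g_j(c)\ge0\}$. This set is the closure of $\{c\in C:g_j(c)>0\}$, so (13) gives $H_j\subset H_{j+1}$. One of $H_j$ and $H_{j+1}$ is upward closed in $C$, and the other is downward closed. Hence every neighbor of a point of $H_j$ lies in $H_{j+1}$. Since $p_0\in H_0$,

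$$d(p_0,c)\le j\ \Longrightarrow\ c\in H_j.\tag{14}$$

The vectors $u_j$ and $u_{j+1}$ are not parallel. Otherwise we could take $f_{j+1}=f_j$, which gives $g_{j+1}=-g_j$ and contradicts (13). Thus $u_j+u_{j+1}\in\operatorname{int}K$, and
$$g_j(p_{j+2})=-f_j(u_{j+1})<0.$$
By (14), $d(p_0,p_k)\ge k-1$ for all $k$. Consequently, for $k\ge l>\ell(p_0)$,
$$\ell(p_k)\ge k-1-\ell(p_0)\ge k-l\ge d(p_l,p_k).$$

By Lemma 2.8, $\{p_k\}$ converges to an isolated vertex $p$. By (12), also $T_+p_{2n}\to p$. The definition of $T_+$ now provides $y_n\to p$ with $Ty_n\to p$. This is (b), a contradiction. ∎

Theorem 3.1 gives the following characterization, in which no strict pair is assumed.

**Corollary 3.2** *Let $C$ be a nonempty, bounded, closed, and convex subset of a uniformly convex Banach space ordered by a round cone, and let $G$ be given by (1). Then every edge-preserving mapping $T:C\to C$ has a fixed point if and only if $G$ is weakly connected. If $C$ contains a strict pair, this is also equivalent to the absence of isolated vertices.*

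*Proof* Let $G$ be weakly connected. If $C$ contains a strict pair, then there are no isolated vertices, and Theorem 3.1 applies. Otherwise, Lemma 2.2(i), applied to the mean of two edges, shows that all edges are parallel. By connectedness, $C$ is then a chain, and Lemma 2.3(iv) applies to its least element.

Conversely, let $a$ and $b$ lie in different components. Send the component of $a$ to $b$, and all other points to $a$. This mapping preserves edges and has no fixed point.

The last assertion follows from Lemma 2.7. ∎

For continuous mappings, a single strict pair replaces the compactness in Schauder's theorem.

**Corollary 3.3** *Under the assumptions of Corollary 3.2, every continuous edge-preserving mapping $T:C\to C$ has a fixed point if and only if $C$ is norm compact or contains a strict pair.*

*Proof* Sufficiency follows from Schauder's theorem and Theorem 3.1.

Suppose that $C$ is not compact and contains no strict pair. As above, all edge vectors lie in a subspace $V$ of dimension at most one. Let $\pi:X\to X/V$ be the quotient map. Then $\pi(C)$ is closed, convex, and noncompact. Lin and Sternfeld [19] proved that every such subset of a Banach space has a Lipschitz self-mapping $g$ with $\eta=\inf_y\|gy-y\|>0$.

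Cover $\pi(C)$ by open balls of radius $\eta/2$ centered at points $\pi c_i$, with $c_i\in C$. Take a locally finite partition of unity $\{\varphi_i\}$ subordinate to this cover. The mapping $\sigma=\sum_i\varphi_ic_i$ from $\pi(C)$ to $C$ is continuous, and $\|\pi\sigma y-y\|\le\eta/2$. Then $T=\sigma g\pi$ is continuous and takes equal values at comparable points. It has no fixed point, because $\|\pi Tx-\pi x\|\ge\eta/2$. ∎

*Remark 1* We record three consequences.

1. Let $R$ be a nonexpansive self-mapping of a nonempty, bounded, closed, and convex subset $D$ of a Hilbert space. On $C=[0,1]\times D$, the mapping $T(t,y)=(t,Ry)$ preserves the Lorentz order, and $G$ has finite diameter. Corollary 3.2 therefore gives Browder's theorem.
2. Condition (R2) enters the proof only through Lemmas 2.2(ii), 2.7, and 2.8. If $G$ has finite diameter, then $C_0=C$, one may take $W=C$ in Step 1, and Steps 1–4 need none of these lemmas. If $T$ is also continuous, a point of $P_\pm(T)$ is comparable with its image. Thus, under (R0) and (R1) alone, every continuous edge-preserving mapping has a fixed point when $G$ has finite diameter. Applied to cylinders, this gives the Browder–Göhde theorem in every uniformly convex space.
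3. In a Hilbert space ordered by a round cone, let $G$ be weakly connected and let $A$ map $C$ into the space. If $P_C(I-\lambda A)$ is edge preserving for some $\lambda>0$, then it has a fixed point. This point solves the variational inequality for $A$ on $C$, and hence the $G$-variational inequality of [5, 6]. No continuity or inverse strong monotonicity of $A$ is needed.

## 4 Examples

In this section, we verify roundness for the standard examples and examine the hypotheses of Theorem 3.1.

*Example 4.1* Let $Y$ be uniformly convex and uniformly smooth, such as a Hilbert space or $L^p$ with $1<p<\infty$. Then the cone
$$K=\{(t,y)\in\mathbb R\oplus_2Y:\ t\ge\|y\|\}$$
is round. When $Y$ is a Hilbert space, this is the Lorentz cone.

*Solution.* Take $\tau(t,y)=\sqrt2\,t$. By scaling, it suffices to consider base vectors $(1,y)$ with $\|y\|\le1$. The function $\gamma(t,y)=t-\|y\|$ is Lipschitz and superadditive, and $K=\{\gamma\ge0\}$. Let $\delta_Y$ and $\rho_Y$ be the moduli of convexity and smoothness of $Y$.

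For base vectors with $\|u-v\|\ge\eta$, we have $\gamma(u+v)\ge2\delta_Y(\eta)$. This gives (R1) without using smoothness. For $e\in\operatorname{int}K$ and $\|z\|\le M$,
$$\gamma(u+c(e+z))+\gamma(u+c(e-z))\ge2c\gamma(e)-2\rho_Y(cM).$$
The right side is positive for small $c$, which gives (R2). ∎

Every circular cone $\{x:\langle x,e\rangle\ge\alpha\|x\|\}$ in a Hilbert space, with $\|e\|=1$ and $0<\alpha<1$, is the image of the Lorentz cone under a linear isomorphism. Hence it is round as well.

*Example 4.2* Let $C$ be the closed unit ball of a Hilbert space ordered by any round cone. Then every order-preserving mapping $T:C\to C$ has a fixed point.

*Solution.* The ball contains strict pairs, and its interior points are not isolated. If $\|x\|=1$, choose $e\in\operatorname{int}K$ with $\langle x,e\rangle\ne0$. One of $x\pm te$ lies in $C$ for small $t>0$, so $x$ is not isolated. Apply Corollary 3.2. ∎

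The next example shows that a single discontinuity at an isolated vertex can remove all fixed points.

*Example 4.3* Let $Y\neq\{0\}$ be a Hilbert space, and give $C=\{(t,y):2|t|+\|y\|\le1\}$ the Lorentz order. Fix $p=(0,y_0)$ with $\|y_0\|=1$. Put $Tx=(x+p)/2$ for $x\ne p$, and $Tp=0$. Then $T$ is edge preserving, is continuous except at $p$, and has no fixed point.

*Solution.* It suffices to show that $p$ is isolated. If $(t,y)\in C$ is comparable with $p$, then
$$|t|\ge\|y-y_0\|\ge1-\|y\|\ge2|t|.$$
Hence $(t,y)=p$. ∎

Finally, Alspach's mapping [20] shows that Corollary 3.2 does not hold for arbitrary cones, even for continuous mappings in a Hilbert space.

*Example 4.4* Give $L^2[0,1]$ its pointwise order, and let
$$C=\Big\{f:\ 0\le f\le2,\ \ \tfrac12\le\int_0^1 f\le\tfrac32\Big\},\qquad
Tf(t)=\begin{cases}\min\{2f(2t),2\},&t\le\frac12,\\ \max\{2f(2t-1)-2,0\},&t>\frac12.\end{cases}$$
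Then $G$ has diameter at most $4$, and $T$ is a continuous edge-preserving self-mapping of $C$ without fixed points.

*Solution.* Given $f,g\in C$, scale them down to $f_1,g_1$ of integral $1/2$. Then
$$f\ge f_1\le\max\{f_1,g_1\}\ge g_1\le g$$
is a path in $C$. The mapping $T$ preserves order and is $\sqrt2$-Lipschitz.

The region under the graph of $Tf$ is the image of the region under the graph of $f$ by the baker's transformation of $[0,1]\times[0,2]$. This transformation preserves area, so $T(C)\subset C$. It is also ergodic, so $Tf=f$ would force $\int_0^1 f\in\{0,2\}$. ∎

*Remark 2* The cone in Example 4.4 already fails (R0). We do not know whether Corollary 3.2 holds under (R0) alone. In particular, the proof does not cover the coordinatewise order of $\mathbb R^n$ for $n\ge3$.
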